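\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\wb}{\bar{\mathbf{w}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\allowdisplaybreaks[2]
\begin{document}

\title{A Short Proof of the SplitMe Convergence Bound for Split Federated Learning in O-RAN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SplitMe, due to Gu, You, Ren and Guo, is a split federated learning method whose clients run local SGD against targets that change between rounds. Its main theorem bounds the average squared gradient of a non-convex reference loss. The original proof uses a variance decomposition, an imported estimate of client drift, a gradient-diversity constant and a learning-rate condition. We give a proof that needs none of the four: complete one square, bound three terms directly, and telescope. The resulting bound is smaller and holds for every learning rate. The original proof also assumes, implicitly, that client selection is unbiased at every local step. We show that the theorem is false without some such hypothesis, and we determine the necessary correction up to a constant factor.
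\end{abstract}

\section{Introduction}

In an Open Radio Access Network (O-RAN), edge controllers with little computing power must train models under strict deadlines. Split Federated Learning (SFL) \cite{thapa} helps by moving most layers to a server, at the price of one exchange per mini-batch. SplitMe \cite{gu} reduces this to one exchange per round. The server sends targets for the cut layer, and each client takes $E$ SGD steps towards them. The targets are themselves being learned, which raises a question: \textit{how close do the clients come to a stationary point of the loss $F$ defined by the ideal targets?}

Let $\Gamma_T=\frac1T\sum_{t<T}\E\|\nabla F(\wb^{(t)})\|^2$, where $\wb^{(t)}$ is the averaged client-side model. In the notation of Section~\ref{sec:main}, Theorem~1 of \cite{gu} gives the answer
\begin{align}
\Gamma_T\le{}&\frac{2\Delta}{\eta T}+3G\eta^2L^2E(E+1)+\frac32\eta LG\notag\\
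&+\frac GT\sum_{t<T}\sum_{m}q_m\E\big[(2+2\eta L)d_m^t+\eta L(d_m^t)^2\big].
\label{eq:orig}
\end{align}
Besides clipped gradients and smoothness, it assumes that the local iterates have bounded gradient diversity,
\begin{equation}
\frac{\sum_mq_m\|\nabla F_m(\bw_m^{(t)})\|^2}{\|\sum_mq_m\nabla F_m(\bw_m^{(t)})\|^2}\le\lambda_1,
\label{eq:div}
\end{equation}
and that the learning rate satisfies
\begin{equation}
\lambda_1(16\eta^2L^2E^2+4\eta L)\le1.
\label{eq:step}
\end{equation}

Two features make the original proof hard to check. \textbf{(i) A cancellation between separate estimates.} The second moment of the update is split into bias, noise, mean and cross terms. Client drift is bounded by following \cite{haddadpour}. Both steps leave multiples of the denominator in \eqref{eq:div}, which \eqref{eq:step} then cancels against a negative term. \textit{Under clipping, these terms need not arise at all.} \textbf{(ii) An implicit sampling hypothesis.} Inside an inner product with $\nabla F(\wb^{(t)})$, the average over the selected clients is replaced by its mean, although $\wb^{(t)}$ can depend on the selection. \textit{A complete proof must account for this step.}

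\begin{table}[!t]
\caption{Ingredients of Convergence Proofs with Local Updates.}
\label{tab:compare}
\centering
\setlength\tabcolsep{2pt}
\begin{tabular}{c|c|c|c|c}
\hline
Proof&Covers moving&Variance&Mean-square&Condition\\
&targets&split&drift estimate&on $\eta$\\
\hline
Gu et al.\ \cite{gu}&Yes&Yes&Yes&Yes\\
Yu et al.\ \cite{yu}&No&Yes&Yes&Yes\\
Wang et al.\ \cite{wang}&No&Yes&Yes&Yes\\
This paper&Yes&No&No&No\\
\hline
\end{tabular}
\end{table}

In this paper, we use the fact that a clipped step moves a model by at most $\eta\sqrt G$ on every sample path. This bounds both the second-order term and the client drift before any expectation is taken. The only probabilistic estimate left is linear in the stochastic gradient. Table~\ref{tab:compare} compares the proofs. The contributions are as follows:
\begin{itemize}
\item We prove a stronger form of \eqref{eq:orig} without \eqref{eq:div} or \eqref{eq:step} (Theorem~1 and Corollary~1). Appendix~A contains the whole argument. Its only outside fact is the quadratic upper bound for a smooth function.
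\item Separately, we show that the sampling hypothesis cannot simply be dropped. When one sample of clients serves a whole round, \eqref{eq:orig} holds with one extra term (Theorem~2) and can fail without it (Theorem~3).
\end{itemize}

\section{Related Works}

\textbf{Local SGD}: The closest short argument that we know is that of Yu, Yang and Zhu \cite{yu}, for fixed data distributions and full participation. Like Stich \cite{stich}, they track the average of the local models and bound the drift by the steps taken since the last synchronization. We borrow both ideas, as well as their comparison of the global gradient with the average local gradient. Their proof also needs a mean-square drift lemma, a variance decomposition based on independence across clients, and a cancellation that requires $\eta\le1/L$. Ours replaces the lemma by the triangle inequality and omits the other two steps. In return for that work, they assume only second moments and obtain a linear speed-up in the number of clients. Neither feature is part of the SplitMe theorem. The route through gradient diversity taken in \cite{gu} comes from Haddadpour and Mahdavi \cite{haddadpour}.

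\textbf{Learning from a moving distribution}: Belilovsky, Eickenberg and Oyallon \cite{belilovsky} control the gradient bias of a single learner by the $L^1$ distance between its current and limiting input distributions. They also bound the second-order term directly by the gradient bound. We use both ideas. Related analyses of SFL with local losses appear in \cite{han,mu}.

\textbf{Partial participation}: A sampling error of the order found in Theorem~2 is known from upper bounds for FedAvg; see Jhunjhunwala et al.\ \cite[Theorem~1]{fedvarp} and Wang et al.\ \cite{wang}. Assigning virtual iterates to idle clients is also standard \cite{li,wang}.

Thus the individual estimates below are familiar. Our contribution is to show that these few suffice for \eqref{eq:orig}, constants included.

\section{Analysis of SplitMe}\label{sec:main}

\subsection{System Model}
The theorem concerns only the client-side model. We therefore drop the subscript $C$ of \cite{gu}, and we write $G$ for its $G_1$. All norms are Euclidean.

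\textbf{Clients and targets.} There are $M$ clients with weights $q_m\ge0$ summing to one. Client $m$ has a per-sample gradient $\nabla f_m(\bw;\bz)$, where $\bz$ contains the target and any other sample data on which the gradient depends. At step $t$, the law of $\bz$ is $p_m^t$. Under the optimal server-side model it is $p_m^*$. Their distance is $d_m^t=\int|p_m^t-p_m^*|(d\bz)$.

\textbf{Reference losses.} The reference loss $F_m$ has gradient
\[
\nabla F_m(\bw)=\int\nabla f_m(\bw;\bz)\,p_m^*(d\bz).
\]
The global loss is $F=\sum_mq_mF_m$. The uniform average in \cite{gu} is the case $q_m=1/M$; the proof there also needs the weights of $F$ to agree with the selection weights. The initial model is deterministic, and $\Delta=F(\wb^{(0)})-\inf F$ is finite.

\subsection{Workflow of SplitMe}
Rounds begin at fixed times $0=t_1<t_2<\cdots$ and last at most $E$ steps. For $t_k\le t<t_{k+1}$, put $s_t=t-t_k$.

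\textbf{Step 1 (Download).} The laws $p_m^t$ for round $k$ are fixed as functions of the earlier rounds. Every local model is reset to $\bw_m^{(t_k)}=\wb^{(t_k)}$.

\textbf{Step 2 (Selection).} At step $t$, a list $\mathcal A(t)$ of $K$ clients is active. Let $a_m^t$ be the multiplicity of $m$ in this list, divided by $K$. Given the earlier rounds, $a_m^t$ has mean $q_m$.

\textbf{Step 3 (Local update).} Client $m$ moves from $\bw_m^{(t)}$ by $-\eta\bv_m^t$, where $\bv_m^t$ averages the per-sample gradients over a mini-batch. Given everything preceding the batches of step $t$, including $\mathcal A(t)$, the mean of $\bv_m^t$ is $\int\nabla f_m(\bw_m^{(t)};\bz)\,p_m^t(d\bz)$. Idle clients take this step virtually. Theorems~1 and~3 and their proofs also apply if idle models are frozen.

\textbf{Step 4 (Aggregation).} The global model satisfies
\begin{equation}
\wb^{(t+1)}=\wb^{(t)}-\eta\bv^t,\qquad \bv^t=\sum_ma_m^t\bv_m^t.
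\label{eq:update}
\end{equation}
SplitMe keeps $\mathcal A(t)$ fixed during a round, so $\wb^{(t)}$ is the average of the active local models. Theorem~1 also allows $\mathcal A(t)$ to change within a round.

\subsection{Convergence Analysis}

\textbf{Assumption 1.} \textit{(clipping)} $\|\nabla f_m(\bw;\bz)\|^2\le G$ for all $m$, $\bw$ and $\bz$.

\textbf{Assumption 2.} \textit{(smoothness)} Each $\nabla F_m$ is $L$-Lipschitz.

These are the assumptions of \cite{gu} in the form in which its proof uses them. There, clipping is the premise of the moment bounds cited in the theorem, and it is applied again to extract $d_m^t$. The assumption named $L$-smoothness is printed without gradient signs. Likewise, the expectations in \eqref{eq:orig} are absent from the printed statement but are taken in its proof.

\textbf{Definition 1.} \textit{(selection bias)} Let
\[
\varepsilon_t=\E\Big\langle\nabla F(\wb^{(t)}),\sum_m(q_m-a_m^t)\nabla F_m(\bw_m^{(t)})\Big\rangle.
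\]
We call the selection \textit{stepwise unbiased} if $\varepsilon_t=0$ for all $t$.

This is the sampling hypothesis of \cite{gu}. It enters the bound on the term $C_{2,t}$ in that paper's appendix, where $\frac1K\sum_{m\in\mathcal A(t)}$ becomes $\sum_mq_m$. It holds under full participation, when $E=1$, and when $\mathcal A(t)$ is drawn afresh at each step. Section~\ref{sec:selection} treats a sample that is kept for a whole round.

Write $\bar d=\frac1T\sum_{t<T}\sum_mq_m\E d_m^t$ and $\bar\varepsilon=\frac1T\sum_{t<T}\varepsilon_t$.

\textbf{Theorem 1.} Under Assumptions 1 and 2, for every $\eta>0$ and $T\ge1$,
\begin{equation}
\Gamma_T\le\frac{2\Delta}{\eta T}+\frac43G\eta^2L^2E^2+\eta LG+2G\bar d+2\bar\varepsilon.
\label{eq:main}
\end{equation}
The proof is in Appendix~A.

\textbf{Corollary 1.} \textit{(the SplitMe theorem)} Under Assumptions 1 and 2 and stepwise unbiased selection, \eqref{eq:orig} holds, whether or not \eqref{eq:div} and \eqref{eq:step} do.

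Indeed, $\bar\varepsilon=0$, and each remaining term of \eqref{eq:main} is at most the corresponding term of \eqref{eq:orig}.

\textbf{Corollary 2.} In the same setting, substituting $\eta=1/(L\sqrt T)$ in \eqref{eq:main} gives
\[
\Gamma_T\le\frac{2L\Delta+G}{\sqrt T}+\frac{4GE^2}{3T}+2G\bar d.
\]
For fixed $E$, the rate is $\mathcal O(1/\sqrt T)$ up to the target error $2G\bar d$.

\section{Client Selection}\label{sec:selection}
This section is not needed for Corollary~1. It explains why the sampling hypothesis appears there.

\subsection{Sampling Model}
Suppose that one list is drawn per round, independently of the earlier rounds and of all mini-batches of the current round. For $K$ independent draws with probabilities $q_m$, let $\kappa=1/K$. For a uniform $K$-subset of $M\ge2$ clients, with $q_m=1/M$, let $\kappa=\frac{M-K}{K(M-1)}$. For fixed vectors $\bu_m$ with $\bar\bu=\sum_mq_m\bu_m$, the variance of the sample mean is
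\begin{align}
\E\Big\|\sum_m(a_m^t-q_m)\bu_m\Big\|^2&=\kappa\sum_mq_m\|\bu_m-\bar\bu\|^2\notag\\
&\le\kappa\max_m\|\bu_m\|^2.
\label{eq:var}
\end{align}
To see this, expand the square. The covariance of two draws is zero in the first scheme. In the second, it is $-1/(M-1)$ times the variance of one draw.

\subsection{Cost of Keeping the Sample}

\textbf{Theorem 2.} Under Assumptions 1 and 2 and either sampling scheme,
\begin{equation}
2|\bar\varepsilon|\le\kappa(E-1)\eta LG.
\label{eq:extra}
\end{equation}
Hence \eqref{eq:orig} always holds with this term added, and it holds unchanged if $\kappa(E-1)\le\frac12$.

\textbf{Theorem 3.} Let $M$ be even, $q_m=1/M$ and $E\ge10$, and use either scheme with rounds of length $E$. There are non-convex losses and, for each $T$, an initial model with the following properties. Assumptions 1 and 2 and conditions \eqref{eq:div} and \eqref{eq:step} hold throughout the $T$ steps, with $L=1$, $G=2$, $\eta=E^{-2}$ and $d_m^t=0$. As $T\to\infty$, the right side of \eqref{eq:orig} has a limit of at most $108/E^2$, whereas
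\[
\liminf_{T\to\infty}\Gamma_T\ge\frac{\kappa}{11E}.
\]

In particular, \eqref{eq:orig} fails when $\kappa E\ge1200$ and $T$ is large. In this example the right side of \eqref{eq:extra} is below $2\kappa/E$, so the correction is optimal up to a constant factor. Theorems 2 and 3 are proved in Appendices B and C.

\section{Conclusions}
The SplitMe bound follows from one completed square and three direct estimates. Gradient diversity and the learning-rate condition are unnecessary, and the terms in $\eta Ld_m^t$ and $\eta L(d_m^t)^2$ can be deleted. The implicit sampling hypothesis does matter: keeping one sample of clients for a whole round costs an additional term of order $\kappa(E-1)\eta LG$ in the worst case.

\section*{Appendix A\\Proof of Theorem 1}
By Assumption~1, every average of per-sample gradients has norm at most $\sqrt G$. This applies to $\bv_m^t$, $\bv^t$, $\nabla F_m$ and $\nabla F$. Fix $t$ and put
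\[
\bg=\nabla F(\wb^{(t)}),\qquad\bh=\sum_mq_m\nabla F_m(\bw_m^{(t)}).
\]
Then
\begin{equation}
\|\bg\|^2\le2\langle\bg,\bv^t\rangle+\|\bg-\bh\|^2+2\langle\bg,\bh-\bv^t\rangle,
\label{eq:square}
\end{equation}
because the right side equals $\|\bg\|^2+\|\bh\|^2$. We bound its three terms in turn.

\textit{Descent.} Since $\nabla F$ is $L$-Lipschitz, $F(\bw+\bu)\le F(\bw)+\langle\nabla F(\bw),\bu\rangle+\frac L2\|\bu\|^2$. Applied to \eqref{eq:update}, this gives
\begin{equation}
2\langle\bg,\bv^t\rangle\le\frac2\eta\big[F(\wb^{(t)})-F(\wb^{(t+1)})\big]+\eta LG.
\label{eq:a}
\end{equation}

\textit{Drift.} The models $\wb^{(t)}$ and $\bw_m^{(t)}$ coincided $s_t$ steps ago, and each moves at most $\eta\sqrt G$ per step. Hence
\begin{equation}
\|\bg-\bh\|\le L\max_m\|\wb^{(t)}-\bw_m^{(t)}\|\le2\eta L\sqrt G\,s_t.
\label{eq:b}
\end{equation}

\textit{Bias.} The vector $\bg$ and the weights $a_m^t$ are determined before the batches of step $t$ are drawn. Averaging over these batches turns $\bh-\bv^t$ into
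\begin{align*}
&\sum_m(q_m-a_m^t)\nabla F_m(\bw_m^{(t)})\\
&\quad+\sum_ma_m^t\int\nabla f_m(\bw_m^{(t)};\bz)\,(p_m^*-p_m^t)(d\bz).
\end{align*}
The $m$-th integral has norm at most $\sqrt G\,d_m^t$. Also $\E[a_m^td_m^t]=q_m\E d_m^t$, since the earlier rounds determine $d_m^t$. Therefore
\begin{equation}
\E\langle\bg,\bh-\bv^t\rangle\le\varepsilon_t+G\sum_mq_m\E d_m^t.
\label{eq:c}
\end{equation}

Take expectations in \eqref{eq:square}, insert \eqref{eq:a}--\eqref{eq:c}, and average over $t<T$. The differences of $F$ sum to at most $\Delta$. The average of $s_t^2$ is at most $E^2/3$, since a full or truncated round of $n\le E$ steps has $\sum_{s<n}s^2\le nE^2/3$. This is \eqref{eq:main}.\hfill$\blacksquare$

\section*{Appendix B\\Proof of Theorem 2}
Fix $t$ in round $k$. Condition on the earlier rounds and on the mini-batches of all $M$ clients in this round. This fixes every $\bw_m^{(t)}$ and leaves the law of the selection unchanged. Put
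\[
\hat\bw=\sum_mq_m\bw_m^{(t)},\qquad
\mathbf e=\sum_m(q_m-a_m^t)\nabla F_m(\bw_m^{(t)}).
\]
Then $\hat\bw$ is fixed, $\mathbf e$ has mean zero, and
\[
\wb^{(t)}-\hat\bw=\sum_m(a_m^t-q_m)(\bw_m^{(t)}-\wb^{(t_k)}).
\]
By \eqref{eq:var}, $\E\|\mathbf e\|^2\le\kappa G$ and $\E\|\wb^{(t)}-\hat\bw\|^2\le\kappa\eta^2Gs_t^2$. Removing the conditioning and using smoothness and the Cauchy--Schwarz inequality, we get
\[
|\varepsilon_t|=\big|\E\langle\nabla F(\wb^{(t)})-\nabla F(\hat\bw),\mathbf e\rangle\big|\le\kappa\eta LGs_t.
\]
The average of $s_t$ is at most $(E-1)/2$, which proves \eqref{eq:extra}. The remaining claims follow by comparing \eqref{eq:main} with \eqref{eq:orig}, whose terms $\eta LG$ and $\frac32\eta LG$ differ by $\frac12\eta LG$.\hfill$\blacksquare$

\section*{Appendix C\\Proof of Theorem 3}
Let $\psi(x)=x^2/2$ for $|x|\le1$ and $\psi(x)=|x|-\frac12$ otherwise. Put $\delta=7/E$. Let $c_m=\frac12$ for half of the clients and $c_m=-\frac12$ for the rest. On $\mathbb R^3$, define
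\[
F_m(x,y,u)=\psi(x-c_m)+\delta\psi(y)+\tfrac12(1-\cos u).
\]
The last summand serves only to make $F_m$ non-convex. Take $f_m(\cdot\,;\bz)=F_m$ and $p_m^t=p_m^*$, and start at $(0,1+\delta\eta T,0)$.

\textit{Hypotheses.} Each $\nabla F_m$ is $1$-Lipschitz, with squared norm at most $1+\delta^2+\frac14\le2$. By induction, all models up to step $T$ have $|x|\le\frac12$, $y\ge1$ and $u=0$: a local step replaces $x$ by $(1-\eta)x+\eta c_m$ and lowers $y$ by $\eta\delta$. Every local gradient therefore has second coordinate $\delta$. So \eqref{eq:div} holds with $\lambda_1=2/\delta^2$, and the left side of \eqref{eq:step} is $20\lambda_1/E^2=40/49$.

\textit{Right side of \eqref{eq:orig}.} The origin minimizes $F$, so $\Delta=\delta/2+\delta^2\eta T$. The right side tends to
\[
\frac{98}{E^2}+\frac{6(E+1)}{E^3}+\frac3{E^2}\le\frac{108}{E^2}.
\]

\textit{Left side of \eqref{eq:orig}.} Let $x_t$ be the first coordinate of $\wb^{(t)}$. It is also the first coordinate of $\nabla F(\wb^{(t)})$, and its law does not depend on $T$. For $0\le s\le E$,
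\[
x_{t_k+s}=(1-\eta)^sx_{t_k}+\big(1-(1-\eta)^s\big)\sigma_k,
\]
where $\sigma_k=\sum_ma_m^{t_k}c_m$. This variable is independent of $x_{t_k}$, has mean zero, and has variance $\kappa/4$ by \eqref{eq:var}. With $r=(1-\eta)^E$ and $V_k=\E x_{t_k}^2$, it follows that
\[
V_{k+1}=r^2V_k+\frac\kappa4(1-r)^2,\qquad V_k\to\frac\kappa4\cdot\frac{1-r}{1+r},
\]
and that $\E x_t^2\ge r^2V_k$ throughout round $k$. Finally, $1-1/E\le r\le e^{-1/E}\le E/(E+1)$. Since $E\ge10$,
\[
\liminf_{T\to\infty}\Gamma_T\ge\frac{\kappa(1-1/E)^2}{4(2E+1)}\ge\frac{\kappa}{11E}.
\]
This completes the proof.\hfill$\blacksquare$

\end{document}
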